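# Cross-Validated Decreasing Multipliers Without a Cap: Exact Loss and Risk for Cosine Series Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A square integrable density $f$ on $[0,1]$ is estimated from a random sample of size $n$ by a cosine series. The multipliers minimize the least squares cross-validation criterion over all decreasing sequences with at most $m$ nonzero terms. This paper determines what happens when the cap $m$ is removed. The estimator then has infinitely many terms with probability one, yet it is strongly consistent. Its integrated squared error is asymptotic in probability to the risk of the best decreasing multipliers plus $2\|f\|^2(\log n)/n$, while its mean integrated squared error is infinite for all large $n$. For any finite caps $m\to\infty$, the term added to the best risk is $\|f\|^2\log\min(m,n^2)/n$ in probability and $\|f\|^2(\log m)/n$ in mean.

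## 1. Introduction

### 1.1 A Review of Decreasing Multiplier Estimators

Watson (1969) studied orthogonal series density estimators in which each sample coefficient is shrunk by a multiplier. The sequence of multipliers is called a smoothing policy. Rossi (1988) chose the policy by cross-validation among all decreasing sequences with at most $m$ nonzero terms. For the least squares criterion $L_2$ and its variant $A_2$, he showed that the solution is an isotonic regression. He also proved strong consistency for densities with a finite expansion and a fixed number of terms.

The closest later work is that of Dalelane (2005). She minimized the cross-validation criterion over kernels on the line whose Fourier transforms are monotone on $[0,\infty)$ and vanish outside $[-n,n]$. For bounded densities and any $\delta>0$, she bounded the difference between the risk and the best monotone risk $R$ by $O(n^{-\delta})R+O(n^{\delta-1}\log^{5/2}n)$. Rigollet (2006) and Efromovich (2008) obtained oracle inequalities for blockwise shrinkage density estimators.

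In regression, decreasing multipliers chosen by estimated risk have been studied by Beran and Dümbgen (1998), Chen, Klusowski, and Tan (2023), and Peng, Li, and Yang (2023). There the number of terms cannot exceed the sample size.

### 1.2 Data Based Choice of the Number of Terms

Rossi also considered an $L_1$ criterion, which is linear in the policy. His Theorem 4.2 says that the optimal $L_1$, $L_2$, and $A_2$ policies all stop at the same index $c\le m$. He interpreted this as an automatic choice of the number of terms. His continuous examples use the cosine system with $m=50$.

If cross-validation chooses the number of terms, it is natural to ask whether the cap $m$ is needed at all. For a fixed kernel and a bounded density, Stone (1984) showed that the bandwidth need not be restricted. The class of all decreasing policies is much larger, however. For some orthonormal systems the uncapped criterion is unbounded below (section 5.3). To my knowledge the uncapped estimator has not been studied before.

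### 1.3 A Preview of the Paper

Throughout, the system is the cosine system, and the only assumption on the density is $\kappa:=\int f^2<\infty$.

Section 2 shows that without a cap cross-validation never stops. With probability one the $L_1$ problem has no solution, and the $L_2$ and $A_2$ solutions have every multiplier positive.

The main result is Theorem 4.3. Let $\hat f_m$ be the $L_2$ or $A_2$ estimator, and let $R_n(m)$ be the smallest risk of a nonrandom decreasing policy with cap $m$. As $n$ and $m$ tend to infinity at any relative rate,

$$\|\hat f_m-f\|^2\sim R_n(m)+\frac{\kappa\log\min(m,n^2)}{n}\quad\text{in probability, with }m=\infty\text{ allowed},$$

$$E\|\hat f_m-f\|^2\sim R_n(m)+\frac{\kappa\log m}{n}\quad\text{for finite }m.$$

Thus overfitting stops by itself at frequency $n^2$ in a typical sample, but it never stops in the mean. Unlike an upper oracle bound, these formulas give a necessary and sufficient condition for asymptotic optimality. Strong consistency is proved in section 4.2, and examples are given in section 5.

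The logarithmic terms are derived in section 3, from the squared slopes of a concave majorant. Below frequency $n^2$ the underlying process is nearly Brownian. Logarithmic growth of squared slopes in such a setting goes back to Groeneboom (1983) and Groeneboom and Pyke (1983). Brownian approximations of hold-out criteria for cosine series, near the best truncation point, are due to Maillard (2021). Above frequency $n^2$ the process is governed by rare close pairs of observations. The two mechanisms turn out to contribute the same mean amount $\kappa$ per unit of log frequency.

## 2. Cross-validation Without a Cap

### 2.1 The Objective Functions

Let $X_1,\dots,X_n$, $n\ge2$, be independent with density $f\in L^2[0,1]$, and let $X$ denote a further copy. For $r\ge1$ put $\phi_r(x)=\sqrt2\cos\pi rx$ and $\gamma_r=E\phi_r(X)$. Let $\bar\phi_r$ and $v_r$ be the sample mean and the unbiased sample variance of the $\phi_r(X_i)$, so that $0\le v_r\le4$.

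The letter $C$ denotes constants depending only on $f$, and $C_\eta$ may depend on $\eta$ as well. The symbol $\|\cdot\|$ is the norm of $L^2[0,1]$ or $\ell^2$, and $\langle a,b\rangle=\sum_r a_rb_r$. Operations on sequences are coordinatewise.

The cross-validatory statistics are

$$S_r=\frac1{n(n-1)}\sum_{i\ne j}\phi_r(X_i)\phi_r(X_j)=\bar\phi_r^2-\frac{v_r}{n},\qquad G_r=S_r+\frac{\rho v_r}{n}.$$

Here $\rho=n/(n-1)$ for the $L_2$ criterion and $\rho=1$ for the $A_2$ criterion. The two cases are treated together. Note that $G_r\ge\bar\phi_r^2\ge S_r$.

For $1\le m\le\infty$, let $\mathcal D_m$ be the set of square summable sequences $1\ge\alpha_1\ge\alpha_2\ge\dots\ge0$ with $\alpha_r=0$ for $r>m$. The estimator and the objective function associated with $\alpha$ are

$$f_\alpha=1+\sum_r\alpha_r\bar\phi_r\phi_r,\qquad \mathrm{CV}(\alpha)=\sum_r(\alpha_r^2G_r-2\alpha_rS_r).$$

Let $\hat\alpha$ minimize CV over $\mathcal D_m$, and set

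$$\hat f_m=f_{\hat\alpha},\qquad R_n(m)=\inf_{\alpha\in\mathcal D_m}E\|f_\alpha-f\|^2 .$$

The $L_1$ criterion is to maximize $\langle\alpha,S\rangle$. As in chapter 4 of Rossi (1988), no nonnegativity constraint is placed on the estimator.

The projection kernel is

$$K_k(x,y)=\sum_{r\le k}\phi_r(x)\phi_r(y)=-1+\sum_{\pm}\frac{\sin\{(k+\frac12)\pi(x\pm y)\}}{2\sin\{\pi(x\pm y)/2\}}. \tag{2.1.1}$$

On $[0,1]^2$ one has $\sin\{\pi(x+y)/2\}\ge|\sin\{\pi(x-y)/2\}|\ge|x-y|$. The usual bounds for cosine sums therefore give, for $0\le k<l$,

$$|K_l-K_k|(x,y)\le2\min\Big(l-k,\frac1{|x-y|}\Big),\qquad |K_k(x,x)-k|\le\min\Big(k,\frac1{\sin\pi x}\Big). \tag{2.1.2}$$

Summation by parts will be used in the following form. If $w\in\mathcal D_m$, $b\ge0$, and $\sum_{r\le k}d_r\le ak+b$ for all $k\le m$, then for every finite $l$,

$$\sum_{r\le l}w_rd_r\le a\sum_{r\le l}w_r+b. \tag{2.1.3}$$

### 2.2 The Optimal Policies

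With probability one, $1,X_1,\dots,X_n$ are rationally independent and no $\bar\phi_r$ is zero. This is assumed from now on. Put $H_k=\sum_{r\le k}S_r$, with $H_0=0$. By (2.1.2), for a fixed sample,

$$\sup_k|H_k|<\infty,\qquad \sum_{r\le k}G_r\ge n^{-2}\sum_{i,j}K_k(X_i,X_j)=\frac kn+O(1). \tag{2.2.1}$$

In particular the series defining CV converges on $\mathcal D_\infty$.

**LEMMA 2.1**

For every $m\le\infty$ the minimizer $\hat\alpha$ exists and is unique. For every increasing Lipschitz function $g$ with $g(0)=0$, and every finite $k\le m$,

$$\sum_r g(\hat\alpha_r)(\hat\alpha_rG_r-S_r)=0,\qquad \sum_{r\le k}(\hat\alpha_rG_r-S_r)\ge0. \tag{2.2.2}$$

Consequently, with $\Delta_m:=-\mathrm{CV}(\hat\alpha)$,

$$\Delta_m=\langle\hat\alpha,S\rangle=\langle\hat\alpha^2,G\rangle,\qquad \langle\hat\alpha^2,S\rangle\ge0,\qquad \tfrac12\Delta_m\le\|\hat f_m-1\|^2\le\Delta_m, \tag{2.2.3}$$

$$\sum_{r\le k}(1-\hat\alpha_r)\bar\phi_r^2\le 8k/n. \tag{2.2.4}$$

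**PROOF**

By (2.2.1) and (2.1.3), $\mathrm{CV}(\alpha)\ge\|\alpha\|^2/n-O(1)$. A minimizing sequence is thus bounded in $\ell^2$, so it satisfies $\alpha_r=O(r^{-1/2})$ uniformly. Take a coordinatewise convergent subsequence. The linear part of CV converges along it, because its tail from index $l$ is at most $2\alpha_l\sup_k|H_k|$ in absolute value. Fatou's lemma applies to the quadratic part. Hence the limit is a minimizer, and it is unique since every $G_r>0$.

As $S_r\le G_r$, replacing a sequence $\alpha$ by $\alpha\wedge1$ does not increase CV. So $\hat\alpha$ remains a minimizer when the constraint $\alpha_1\le1$ is dropped. The perturbations $\hat\alpha\pm\epsilon g(\hat\alpha)$ and $\hat\alpha+\epsilon1_{\{r\le k\}}$ then give (2.2.2).

Taking $g(x)=x$ and $g(x)=x^2$ gives the first two parts of (2.2.3). The third follows from $\bar\phi_r^2\le G_r=\rho\bar\phi_r^2-(\rho-1)S_r$ and $\rho\le2$. Finally, (2.2.2) gives $\sum_{r\le k}(1-\hat\alpha_r)G_r\le\rho\sum_{r\le k}v_r/n$, which implies (2.2.4). ∎

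**THEOREM 2.2**

Let $m=\infty$ and $n\ge2$. With probability one, $\hat\alpha_r>0$ for every $r$, and $\sum_r\hat\alpha_r<\infty$, so that $\hat f_\infty$ is continuous. With probability one the $L_1$ objective function does not attain its supremum on $\mathcal D_\infty$.

**PROOF**

It is shown first that $\sup_{k\ge0}H_k$ is not attained. By (2.1.1), $H_k+1$ is the value at $y=(k+\frac12)\pi(X_1,\dots,X_n)$ of

$$P(y)=\frac1{n(n-1)}\sum_{i\ne j}\sum_\pm\frac{\sin(y_i\pm y_j)}{2\sin\{\pi(X_i\pm X_j)/2\}} .$$

By Kronecker's theorem these points are dense modulo $2\pi$. So if $H_k$ is maximal, then $\partial P/\partial y_1$ vanishes at the $k$th point. That is,

$$\sum_{j>1}\sum_\pm\frac{\cos\{(k+\frac12)\pi(X_1\pm X_j)\}}{\sin\{\pi(X_1\pm X_j)/2\}}=0 .$$

For fixed distinct $X_2,\dots,X_n$ in $(0,1)$, the left side is meromorphic in $X_1$ with a pole at $X_2$. It therefore has only countably many zeros, and the event has probability zero for each $k$.

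With $\alpha_0=1$, the $L_1$ objective function is the average $\sum_{k\ge0}(\alpha_k-\alpha_{k+1})H_k$. Its supremum is $\sup_kH_k$, which is not attained.

Next take $g(x)=\min(x/\delta,1)$ in (2.2.2) and let $\delta\to0$. By (2.1.3), $\langle\hat\alpha,G\rangle\le\sup_kH_k$. The second part of (2.2.2) gives the reverse inequality, so equality holds. Now (2.2.1) and (2.1.3) show that $\sum\hat\alpha_r<\infty$. If exactly $c<\infty$ multipliers were positive, a small $\delta$ would give $\langle\hat\alpha,G\rangle=H_c$, and the supremum would be attained. ∎

## 3. The Noise in the Cross-validatory Statistics

### 3.1 The Noise Process and Its Concave Majorant

Define

$$U_r=\frac1{n-1}\sum_{i\ne j}(\phi_r(X_i)-\gamma_r)(\phi_r(X_j)-\gamma_r),\qquad T_k=\sum_{r\le k}U_r .$$

Sequences indexed by $k\ge0$ are extended to $[0,\infty)$ by linear interpolation. Put

$$\|x\|_{(r)}=\sup_{t\ge0}\frac{|x(t)|}{t\vee r},\qquad\mu_r=\|T\|_{(r)} .$$

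Call a pair $p=\{i,j\}$ close if $|X_i-X_j|\le n^{-2}$, and set

$$z_p(k)=\frac2{n-1}K_k(X_i,X_j)\,1\{p\text{ is close}\}.$$

**LEMMA 3.1**

(i) $E(T_l-T_k)^4\le C(l-k)^2$ for $0\le l-k\le n^2$. Also $E\mu_r^4\le C(r^{-2}+r^{-1}n^{-2})$ for all $r\ge1$.

(ii) For $r\ge n^2$, $\;r\sum_pE\|z_p\|_{(r)}^2\le C$ and

$$rE\Big\|T-\sum_pz_p\Big\|_{(r)}^2+r\sum_{p\ne p'}E\|z_p\|_{(r)}\|z_{p'}\|_{(r)}\le C(n^2/r)^{1/4}.$$

(iii) $E\mu_r^2\le C/r$ for all $r\ge1$, and $E\big(\sum_{r>n^2}\mu_r^2\big)^{1/2}\le C$.

**PROOF**

See Appendix 1. ∎

Let $\mathcal X$ be the Banach space of continuous functions on $[0,\infty)$ with $x(0)=0$ and $x(t)/t\to0$ as $t\to\infty$, with norm $\|\cdot\|_{(1)}$. By (iii), $T\in\mathcal X$ with probability one.

For $x\in\mathcal X$ let $\Lambda x$ be its least concave majorant. It is nondecreasing. Since $1+t$ is concave,

$$|\Lambda x(t)-\Lambda y(t)|\le(1+t)\|x-y\|_{(1)} . \tag{3.1.1}$$

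Let $\beta_r$ be the slope on $(r-1,r)$ of the least concave majorant of $t\mapsto T_{t\wedge m}$, and define

$$W=\sum_r\beta_r^2 .$$

The sequence $\beta$ is nonnegative and decreasing, and it vanishes for $r>m$. The function $\mu_r(r+t)$ is a concave majorant, so

$$\beta_r\le2\mu_r . \tag{3.1.2}$$

Hence $W<\infty$ with probability one, even for $m=\infty$. Summation by parts gives

$$\langle\alpha,U\rangle\le\langle\alpha,\beta\rangle\ \text{ for }\alpha\in\mathcal D_m,\quad\text{with equality for }\alpha=\beta\wedge1 . \tag{3.1.3}$$

Equality holds because the majorant touches $T$ wherever $\beta$ drops. Convergence of $\langle\alpha,U\rangle$ on $\mathcal D_\infty$ follows from (2.2.1) and the identity $U_r=n\{S_r-\gamma_r^2-2\gamma_r(\bar\phi_r-\gamma_r)\}$.

Finally, let $\Phi(x)$ be the left derivative of $\Lambda x$ at $1$. Then

$$\sqrt r\,\beta_r=\Phi(x_r),\qquad\text{where } x_r(t):=T_{(rt)\wedge m}/\sqrt r .$$

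Below, $r$, $r'$, and $m$ depend on $n$, and limits are taken as $n\to\infty$.

### 3.2 Frequencies Below $n^2$

**LEMMA 3.2**

Suppose $r\to\infty$, $r'/r\to\infty$, and $r'=o(m\wedge n^2)$. Then $(x_r,x_{r'})$ converges in distribution in $\mathcal X^2$ to $\sqrt{2\kappa}\,(B,B')$, where $B$ and $B'$ are independent standard Brownian motions.

**PROOF**

See Appendix 1. ∎

**LEMMA 3.3**

Under the conditions of Lemma 3.2, $r\beta_r^2$ and $r'\beta_{r'}^2$ converge jointly in distribution to independent copies of $2\kappa\Phi(B)^2$. This variable has mean $\kappa$, and $E\,r\beta_r^2\to\kappa$.

**PROOF**

By (3.1.1) and concavity, $\Phi$ is continuous at every $x$ for which $\Lambda x$ is differentiable at $1$. By scaling, the probability that $\Lambda B$ is not differentiable at $t$ is the same for all $t>0$. By Fubini's theorem it is zero. The continuous mapping theorem now gives the joint convergence.

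The law of $\Phi(B)$ is known (Groeneboom, 1983), and its second moment can be found as follows. Let $\tau_a$ maximize $B(t)-at$, so that $\tau_a$ has the law of $\tau_1/a^2$. Since

$$\{\Phi(B)>a\}\subset\{\tau_a\ge1\}\subset\{\Phi(B)\ge a\},$$

$\Phi(B)^2$ has the law of $\tau_1$. The variable $\max_t(B(t)-t)$ is exponential with mean $1/2$, and it equals $\int_1^\infty\tau_a\,da$. Hence $E\tau_1=1/2$.

The means converge because $E(r\beta_r^2)^2\le C$, by (3.1.2) and Lemma 3.1(i). ∎

### 3.3 Frequencies Above $n^2$

**LEMMA 3.4**

If $r/n^2\to\infty$ and $m/r\to\infty$, then $E\,r\beta_r^2\to\kappa$.

**PROOF**

Fix $0<h<1$ and put $\Psi_\pm(x)=\{\Lambda x(1\pm h)-\Lambda x(1)\}/(\pm h)$. Then $0\le\Psi_+\le\Phi\le\Psi_-$. Let $\Psi$ be either of these two functionals. It is positively homogeneous, and it is Lipschitz by (3.1.1).

For finitely many $y_p\in\mathcal X$,

$$\Big|\Psi\Big(\sum_py_p\Big)^2-\sum_p\Psi(y_p)^2\Big|\le C_h\sum_{p\ne p'}\|y_p\|_{(1)}\|y_{p'}\|_{(1)} . \tag{3.3.1}$$

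To see this, let $a$ be the largest of the norms and $b$ the sum of the others. Compare both terms on the left with $\Psi^2$ at the summand of largest norm. This bounds the left side by $C_h(ab+b^2)$. Both $ab$ and $b^2$ are at most the sum on the right.

Apply (3.3.1) with $y_p(t)=z_p((rt)\wedge m)/\sqrt r$, whose norm is at most $\sqrt r\|z_p\|_{(r)}$. By Lemma 3.1(ii),

$$E\Psi(x_r)^2=\binom n2E\Psi(y_{\{1,2\}})^2+o(1).$$

Write $X_1=x$ and $X_2=x+s/r$, and extend $f$ by zero. The main term becomes

$$\frac{2n}{n-1}\int_{|s|\le r/n^2}\int\Psi(k_{x,s})^2f(x)f(x+s/r)\,dx\,ds,\qquad k_{x,s}(t)=\frac{K_{(rt)\wedge m}(x,x+s/r)}r .$$

Fix $0<x<1$ and $s\ne0$. By (2.1.1), $k_{x,s}$ converges locally uniformly to $\sigma_s(t)=\sin(\pi st)/(\pi s)$. By (2.1.2) it is bounded by $2/|s|$, so the convergence holds in $\mathcal X$. Also $\|k_{x,s}\|_{(1)}\le2\min(1,1/|s|)$, and $f(\cdot+s/r)\to f$ in $L^2$. Dominated convergence, first in $x$ and then in $s$, gives

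$$E\Psi(x_r)^2\to2\kappa\int_{-\infty}^\infty\Psi(\sigma_s)^2\,ds .$$

The majorant of $\sigma_s$ follows $\sigma_s$ until $t=1/(2|s|)$ and is constant afterwards. Hence, as $h\to0$, both $\Psi_\pm(\sigma_s)$ tend to $\cos(\pi s)1\{|s|<1/2\}$. They are bounded by $\Lambda\sigma_s(1)\le\min(1,1/|s|)$. Therefore

$$E\Phi(x_r)^2\to2\kappa\int_{-1/2}^{1/2}\cos^2(\pi s)\,ds=\kappa.\qquad∎$$

### 3.4 The Sum Over All Frequencies

**THEOREM 3.5**

Let $m\to\infty$.

(i) $W/\log(m\wedge n^2)\to\kappa$ in probability, with $m=\infty$ allowed.

(ii) If $m$ is finite, then $EW/\log m\to\kappa$.

**PROOF**

For an integer $M\ge2$ put $Y(u)=M^u\beta^2_{\lceil M^u\rceil}$. Then

$$\sum_{r\le M}\beta_r^2=\beta_1^2+\log M\int_0^1Y(u)\,du,\qquad E\beta_1^2\le C .$$

For (i) take $M=m\wedge n^2$. By (3.1.2) and Lemma 3.1, $\sum_{r>M}\beta_r^2=O_p(1)$ and $EY(u)^2\le C$.

Fix $A>0$. By Lemma 3.3, for $0<u<1$ the mean of $Y(u)\wedge A$ tends to $E[2\kappa\Phi(B)^2\wedge A]$. The covariance of these truncated variables at two distinct values of $u$ tends to zero. Hence $\int_0^1(Y(u)\wedge A)\,du$ converges in mean square to that constant. The truncation error has mean at most $C/A$. Letting $A\to\infty$ proves (i).

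For (ii) take $M=m$. Then $EY(u)\le C$ by Lemma 3.1(iii). Every subsequence has a further subsequence along which $\log n^2/\log m\to u_0\in[0,\infty]$. Along it, for $0<u<1$, $EY(u)\to\kappa$ by Lemma 3.3 if $u<u_0$ and by Lemma 3.4 if $u>u_0$. Bounded convergence completes the proof. ∎

## 4. The Error of the Decreasing Policy Estimators

### 4.1 Loss and Risk

Put $\theta_r=\sqrt n\gamma_r$, and define

$$Q(\alpha)=\sum_r(1-\alpha_r)^2\theta_r^2+\|\alpha\|^2,\qquad J(\alpha)=Q(\alpha)-2\langle\alpha,U\rangle .$$

Let $\alpha^*$ minimize $Q$ on $\mathcal D_m$, and put $Q^*=Q(\alpha^*)$. A minimizer exists by coordinatewise compactness and Fatou's lemma.

Let $\Gamma=\sum_{r\le m}\mu_r^4$. Since $\Gamma\le\sum_{r\le n^2}\mu_r^4+(\sum_{r>n^2}\mu_r^2)^2$, Lemma 3.1 gives

$$\Gamma=O_p(1)\ \text{ for any caps},\qquad E\Gamma\le C(1+n^{-2}\log m)\ \text{ for finite }m. \tag{4.1.1}$$

The next lemma says that cross-validation nearly minimizes $J$, whereas the loss is measured by $Q$.

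**LEMMA 4.1**

Let $0<\eta<1$ and $n\ge3/\eta$. There are random variables $\zeta$ and $Z'\ge0$ with $EZ'\le C\eta Q^*+C_\eta$ such that, with $Z=\Gamma/\eta^3+Z'$,

(i) $|\langle w,U\rangle|\le\eta\sum_rw_r+Z$ for all $w\in\mathcal D_m$;

(ii) $|n\mathrm{CV}(\alpha)+\zeta-J(\alpha)|\le C\eta Q(\alpha)+CZ$ for all $\alpha\in\mathcal D_m$;

(iii) $\big|n\|\hat f_m-f\|^2-Q(\hat\alpha)\big|\le C\eta Q(\hat\alpha)+CZ$.

**PROOF**

See Appendix 2. ∎

Signal and noise are now separated by splitting each multiplier at a small level. This requires no regularity of the coefficients $\gamma_r$.

**LEMMA 4.2**

For all sufficiently small $\eta>0$ and all $n\ge3/\eta$,

$$\big|n\|\hat f_m-f\|^2-Q^*-W\big|\le C\eta^{1/4}(Q^*+W)+C\eta^{-1/4}Z .$$

**PROOF**

Let $\delta=\sqrt\eta\le1/2$. For $\alpha\in\mathcal D_m$ put $\alpha'=(\alpha-\delta)_+/(1-\delta)$, which is in $\mathcal D_m$. Since $(1-\delta)(1-\alpha')\le1-\alpha$ and $\alpha^2\ge(\alpha-\delta)_+^2+(\alpha\wedge\delta)^2$,

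$$Q(\alpha)\ge(1-\delta)^2Q(\alpha')+\|\alpha\wedge\delta\|^2 . \tag{4.1.2}$$

*A lower bound for $J(\hat\alpha)$.* Let $D=Q(\hat\alpha)-(1-\delta)^2Q^*$. By (4.1.2), $D\ge\|\hat\alpha\wedge\delta\|^2$. By (3.1.3), therefore, $\langle\hat\alpha\wedge\delta,U\rangle\le\sqrt{DW}$. Since $(\hat\alpha-\delta)_+\le\hat\alpha^2/\delta$, Lemma 4.1(i) gives $\langle(\hat\alpha-\delta)_+,U\rangle\le\delta Q(\hat\alpha)+Z$. Hence

$$J(\hat\alpha)\ge(1-\delta)^2Q^*-W+(\sqrt D-\sqrt W)^2-2\delta Q(\hat\alpha)-2Z . \tag{4.1.3}$$

*A competing policy.* Let $a=(\alpha^*)'$, $b=\beta\wedge1$, and $\tilde\alpha=a\vee b$. By (4.1.2), $Q(a)\le Q^*/(1-\delta)^2$. Also $\sum a_r\le2Q^*/\delta$, and

$$Q(\tilde\alpha)\le Q(a)+\|b\|^2\le4Q^*+W.$$

Write $\tilde\alpha=b+a-a\wedge b$, and apply Lemma 4.1(i) to $a$ and to $a\wedge b$. This gives

$$\langle\tilde\alpha,U\rangle\ge\langle b,U\rangle-4\delta Q^*-2Z.$$

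By (3.1.3) and (3.1.2),

$$2\langle b,U\rangle-\|b\|^2=W-\sum_r(\beta_r-1)_+^2\ge W-16\Gamma .$$

Therefore

$$J(\tilde\alpha)\le Q^*-W+C\delta Q^*+CZ . \tag{4.1.4}$$

*Comparison.* Since $\mathrm{CV}(\hat\alpha)\le\mathrm{CV}(\tilde\alpha)$, Lemma 4.1(ii), (4.1.3), and (4.1.4) yield

$$(\sqrt D-\sqrt W)^2\le C\delta(Q^*+W+D)+CZ .$$

For small $\delta$ the term $D$ on the right can be removed, because $D\le2W+2(\sqrt D-\sqrt W)^2$. It follows that

$$|D-W|\le\sqrt\delta\,W+(1+\delta^{-1/2})(\sqrt D-\sqrt W)^2\le C\sqrt\delta\,(Q^*+W)+C\delta^{-1/2}Z .$$

The result now follows from the definition of $D$ and Lemma 4.1(iii). ∎

**THEOREM 4.3**

Let $f$ be a density on $[0,1]$ with $\kappa=\int f^2<\infty$. Let $\hat f_m$ be the $L_2$ or $A_2$ decreasing policy estimator in the cosine system. Let $m=m_n\to\infty$ be any nonrandom sequence in $\{1,2,\dots,\infty\}$.

(i) In probability,

$$\frac{\|\hat f_m-f\|^2}{R_n(m)+\kappa n^{-1}\log(m\wedge n^2)}\to1 .$$

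(ii) If every $m_n$ is finite, then

$$\frac{E\|\hat f_m-f\|^2}{R_n(m)+\kappa n^{-1}\log m}\to1 .$$

(iii) $E\|\hat f_\infty-f\|^2=\infty$ for all sufficiently large $n$.

**PROOF**

Since $\mathrm{Var}\,\phi_r(X)=1+\gamma_{2r}/\sqrt2-\gamma_r^2$,

$$\Big|\sum_{r\le k}(\mathrm{Var}\,\phi_r(X)-1)\Big|\le C\sqrt k\le\eta k+C_\eta.$$

By (2.1.3), $|nE\|f_\alpha-f\|^2-Q(\alpha)|\le\eta Q(\alpha)+C_\eta$ for every nonrandom $\alpha\in\mathcal D_m$. Thus

$$|nR_n(m)-Q^*|\le\eta Q^*+C_\eta\qquad(0<\eta<1).$$

As the logarithms tend to infinity, $nR_n(m)$ may be replaced by $Q^*$ in (i) and (ii).

In Lemma 4.2 use (4.1.1), the bound on $EZ'$, and Theorem 3.5. Letting $n\to\infty$ and then $\eta\to0$ gives

$$n\|\hat f_m-f\|^2-Q^*-W=o_p\big(Q^*+\log(m\wedge n^2)\big).$$

For finite $m$ the same steps show that the mean absolute value of the left side is $o(Q^*+\log m)$. Parts (i) and (ii) now follow from Theorem 3.5.

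Part (ii) holds for every sequence of finite caps tending to infinity. Hence there is an $n_0$ such that $E\|\hat f_m-f\|^2\ge\kappa(\log m)/(2n)$ whenever $n_0\le n\le m<\infty$. Fix $n\ge n_0$. Since $\Delta_\infty\ge\Delta_m$, (2.2.3) gives $\|\hat f_\infty-1\|^2\ge\frac12\|\hat f_m-1\|^2$. Taking means and letting $m\to\infty$ proves (iii). ∎

**COROLLARY 4.4**

In the setting of Theorem 4.3:

(i) $\|\hat f_\infty-f\|^2/R_n(\infty)\to1$ in probability if and only if $nR_n(\infty)/\log n\to\infty$.

(ii) For finite caps $m\to\infty$, $E\|\hat f_m-f\|^2\to0$ if and only if $\log m=o(n)$.

**PROOF**

Both statements follow from Theorem 4.3, the second because $R_n(m)\to0$. ∎

### 4.2 Consistency of the Estimators

Almost sure consistency needs no restriction on the growth of the cap.

**THEOREM 4.5**

In the setting of Theorem 4.3, $\|\hat f_m-f\|\to0$ with probability one. In particular this holds for $m=\infty$.

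**PROOF**

For each $k$, $T_k/n$ is a U-statistic with a fixed kernel, and hence a reverse martingale in $n$. The variable

$$V_n=n^{-1}\Big(\sum_{r\ge1}\mu_r^2\Big)^{1/2}$$

is an increasing limit of convex functions of finitely many of these. It is therefore a reverse submartingale. By Lemma 3.1(iii), $EV_n\le C\sqrt{\log n}/n$. Doob's inequality gives

$$P\Big(\sup_{n\ge2^j}V_n>\epsilon2^{-j/2}\Big)\le C\epsilon^{-1}\sqrt j\,2^{-j/2}.$$

So $\sqrt nV_n\to0$ with probability one, and $W=o(n)$ by (3.1.2). All order terms in the rest of this proof hold with probability one.

Apply inequality (A.2.2) of Appendix 2 with $\eta=1/4$. The order statistic appearing there stays bounded, by the strong law of large numbers. Also $|T_k|/n\le kV_n$. Hence for large $n$, $\sum_{r\le k}v_r\ge k/2-O(1)$ uniformly in $k$. By (2.2.3) and (2.1.3),

$$n\Delta_m\ge\langle\hat\alpha^2,v\rangle\ge\tfrac12\|\hat\alpha\|^2-O(1).$$

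It follows from (3.1.3) that $\langle\hat\alpha,U\rangle/n\le\|\hat\alpha\|\sqrt W/n=o(1)(1+\sqrt{\Delta_m})$.

Now $\Delta_m=\langle\hat\alpha,S\rangle$ and $S_r=\gamma_r^2+2\gamma_r(\bar\phi_r-\gamma_r)+U_r/n$. For each fixed $l$ this gives

$$\Delta_m\le\|\gamma\|^2+2\Big(\sum_{r>l}\gamma_r^2\Big)^{1/2}\big(\sqrt{\Delta_m}+\|\gamma\|\big)+o(1)\big(1+\sqrt{\Delta_m}\big).$$

Hence $\limsup\|\hat f_m-1\|^2\le\limsup\Delta_m\le\|\gamma\|^2=\|f-1\|^2$. By (2.2.4), $\hat\alpha_r\bar\phi_r\to\gamma_r$ for every $r$. Coordinatewise convergence and this bound on the norms together imply convergence in $L^2$. ∎

## 5. Examples

### 5.1 Densities With a Finite Expansion

Suppose $f$ is a cosine polynomial of degree $q\ge0$, as in section 4.4 of Rossi (1988). Then $nR_n(\infty)$ is bounded, and Theorem 4.3 gives

$$\frac{n\|\hat f_\infty-f\|^2}{\log n}\to2\kappa\quad\text{in probability}.$$

The number of terms $c$ is the first maximizer of $H_k$ over $0\le k\le m$. If $m\to\infty$ and $m=o(n^2)$, then

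$$P(c\le tm)\to\frac2\pi\arcsin\sqrt t,\qquad0\le t\le1 .$$

To see this, note that $S_r\to\gamma_r^2$, so $c\ge q$ with probability tending to one. For $k\ge q$, $n(H_k-H_q)=T_k-T_q$. Lemma 3.2, applied to the unstopped process at scale $m$, shows that $T_{mt}/\sqrt m$ converges to $\sqrt{2\kappa}B(t)$. The claim follows from Lévy's arcsine law for the location of the maximum of $B$ on $[0,1]$.

Thus in this range $c$ reflects the cap rather than the degree $q$. This agrees with the fact that maximizing $H_k$ penalizes each term by its estimated variance only once. That is the minimal penalty in the sense of Birgé and Massart (2007).

### 5.2 Geometrically Decreasing Coefficients

Suppose $\log\gamma_r^2\sim-ar$ for some $a>0$. Truncation at $(1+\epsilon)(\log n)/a$ terms bounds $Q^*$ from above, and $Q^*\ge\sum_r\theta_r^2/(1+\theta_r^2)$ bounds it from below. These bounds give $nR_n(\infty)\sim(\log n)/a$. Hence

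$$\frac{\|\hat f_\infty-f\|^2}{R_n(\infty)}\to1+2a\kappa\quad\text{in probability}.$$

With the cap $m=n$ the limit is $1+a\kappa$. With $m=\lceil n^b\rceil$ and $b>2$, the loss ratio tends to $1+2a\kappa$ while the risk ratio tends to $1+ba\kappa$.

### 5.3 Some Notes on the Assumptions

The results do not extend to all orthonormal systems. For the Rademacher functions and the uniform density, the pairs $(S_r,G_r)$ are independent and identically distributed in $r$, and $S_r$ has mean zero and positive variance. The best policy that is constant on $\{1,\dots,k\}$ and zero afterwards has

$$\mathrm{CV}=-\frac{(H_k)_+^2}{\sum_{r\le k}G_r}.$$

By the law of the iterated logarithm this is unbounded below, so no uncapped estimator exists. For cosines this is prevented by the decay of $K_k$ away from the diagonal.

It also matters that the sample comes from a density. A single tie makes $H_k$ grow linearly in $k$, and the uncapped criterion is again unbounded below. Rounded data with ties, such as the Old Faithful data in Rossi (1988), therefore still require a cap.

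## Appendix 1

### The Proofs of Lemmas 3.1 and 3.2

Two published results are used.

*Móricz (1976).* Suppose $u_r\ge0$ and $E(\sum_{k<r\le l}Y_r)^4\le(\sum_{k<r\le l}u_r)^2$ for all $0\le k<l\le N$. Then $E\max_{l\le N}(\sum_{r\le l}Y_r)^4$ is at most an absolute constant times $(\sum_{r\le N}u_r)^2$.

*De Jong (1990); see Döbler and Peccati (2017, Corollary 1.4).* Consider degenerate symmetric U-statistics of order two in $n$ independent identically distributed variables, with kernels that may depend on $n$. If they have variance $1$ and their fourth moments tend to $3$ as $n\to\infty$, then they are asymptotically standard normal.

**Moments of U-statistics.** For a bounded symmetric kernel $g$ put

$$h(x,y)=g(x,y)-Eg(x,X)-Eg(X,y)+Eg(X_1,X_2),\qquad \mathcal U(g)=\frac1{n-1}\sum_{i\ne j}h(X_i,X_j).$$

Then $T_k=\mathcal U(K_k)$. Write $Eg^2$ for $Eg(X_1,X_2)^2$, and so on. Let $\|g\|_{op}$ be the norm of $g$ as an integral operator on $L^2(f\,dx)$. Then $E\,\mathcal U(g)^2=\frac{2n}{n-1}Eh^2\le4Eg^2$, and

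$$\big|E\,\mathcal U(g)^4-3\{E\,\mathcal U(g)^2\}^2\big|\le C\Big\{\frac{Eg^4}{n^2}+\frac{Eg^2\,\sup_xEg(x,X)^2}{n}+\|g\|_{op}^2Eg^2\Big\}. \tag{A.1.1}$$

To verify (A.1.1), expand the fourth power and write $h_{ij}=h(X_i,X_j)$. A product in which some index occurs once has mean zero. Products of two disjoint squared terms cancel against terms of $3\{E\,\mathcal U(g)^2\}^2$. The remaining terms are as follows.

- There are $O(n^2)$ terms bounded by $Eh^4$.
- There are $O(n^3)$ terms $Eh_{12}^2h_{13}^2$, $Eh_{12}^2h_{13}h_{23}$, or $(Eh^2)^2$. Each is bounded in absolute value by $Eh_{12}^2h_{13}^2\le Eh^2\sup_xEh(x,X)^2$.
- There are $O(n^4)$ terms $Eh_{12}h_{23}h_{34}h_{41}$, each bounded by $\|h\|_{op}^2Eh^2$.

Passing from $h$ to $g$ changes these bounds by at most absolute factors. This proves (A.1.1).

Now suppose $|g(x,y)|\le2\min(L,1/|x-y|)$. The density of $X_1-X_2$ is at most $\kappa$. This fact and the Cauchy–Schwarz inequality give

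$$Eg^2\le CL,\qquad Eg^4\le CL^3,\qquad\sup_xEg(x,X)^2\le CL^{3/2}. \tag{A.1.2}$$

Since $\|g\|_{op}^2\le Eg^2$ and $L^{5/2}/n\le L^2+L^3/n^2$,

$$E\,\mathcal U(g)^4\le CL^2(1+L/n^2). \tag{A.1.3}$$

**The proof of Lemma 3.1(i).** The increment bound follows from (2.1.2) and (A.1.3). By (A.1.3) and Móricz's inequality, $E\max_{l\le k}T_l^4\le Ck^2(1+k/n^2)$. For any sequence $x$,

$$\|x\|_{(r)}^4\le16\sum_{j\ge0}(2^jr)^{-4}\max_{l\le2^jr}x_l^4 . \tag{A.1.4}$$

This gives the bound on $E\mu_r^4$.

**The proof of Lemma 3.1(ii).** Let $\lambda=r/n^2\ge1$ and $F_k=\mathcal U(K_k1\{|x-y|>n^{-2}\})$. For an increment $F_l-F_k$, (A.1.3) applies with $L=(l-k)\wedge n^2$. Thus

$$E(F_l-F_k)^4\le C\{(l-k)\wedge n^2\}^2.$$

For $k\ge n^2$, divide $[0,k]$ into $\lceil k/n^2\rceil$ blocks of length at most $n^2$. Bound $F$ at the start of each block by the last display, and use Móricz's inequality inside the block. This gives $E\max_{l\le k}F_l^4\le Ckn^2$. By (A.1.4), $E\|F\|_{(r)}^4\le Cn^2/r^3$, and so

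$$rE\|F\|_{(r)}^2\le C\lambda^{-1/2}.$$

For the close pairs put

$$e(x,y)=\min(r,1/|x-y|)\,1\{|x-y|\le n^{-2}\},\qquad\bar e(x)=Ee(x,X).$$

Then $Ee^2\le Cr$, $\sup\bar e\le C\sqrt r$, and $E\bar e\le2\kappa(1+\log\lambda)\le C\lambda^{1/4}$. Hence

$$r^{-1}\{nE\bar e^2+n^2(E\bar e)^2\}\le C\lambda^{-1/4}. \tag{A.1.5}$$

By (2.1.2), $|K_k(x,y)|1\{|x-y|\le n^{-2}\}\le2(k\vee r)e(x,y)/r$. The difference $T-F-\sum z_p$ consists only of the centering terms of this kernel. Therefore

$$\Big\|T-F-\sum_pz_p\Big\|_{(r)}\le\frac{4\sum_i\bar e(X_i)+2nE\bar e}{r},\qquad\|z_{\{i,j\}}\|_{(r)}\le\frac{8e(X_i,X_j)}{nr}. \tag{A.1.6}$$

By (A.1.5), $r$ times the second moment of the first quantity is at most $C\lambda^{-1/4}$.

Among ordered pairs $p\ne p'$, $O(n^3)$ share an index and $O(n^4)$ are disjoint. So (A.1.5) also bounds $r\sum_{p\ne p'}E\|z_p\|_{(r)}\|z_{p'}\|_{(r)}$, up to a constant. Finally, $Ee^2\le Cr$ gives $r\sum_pE\|z_p\|_{(r)}^2\le C$.

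**The proof of Lemma 3.1(iii).** The first bound follows from (i) for $r\le n^2$ and from (ii) for $r>n^2$.

For the second, (ii) gives $\sum_{r>n^2}E\|T-\sum z_p\|_{(r)}^2\le C$. For a pair at distance $d$, (A.1.6) gives

$$\Big(\sum_{r>n^2}\|z_p\|_{(r)}^2\Big)^{1/2}\le Cn^{-1}d^{-1/2}1\{d\le n^{-2}\}.$$

The right side has mean at most $Cn^{-2}$. Summing over the pairs by Minkowski's inequality completes the proof. ∎

**The proof of Lemma 3.2.** Let $c_j=E\cos\pi jX$, so that $\sum_{j\in\mathbb Z}c_j^2=\kappa$. Then

$$\mathrm{Cov}(\phi_i(X),\phi_j(X))=c_{i-j}+c_{i+j}-\gamma_i\gamma_j.$$

Consider these three arrays on $\{i\le k,\ j\le l\}$, where $l\ge k\to\infty$. The first has squared norm $\kappa k+o(k)$, and the other two have squared norm $o(k)$, uniformly in $l$. Hence

$$ET_kT_l=\frac{2n}{n-1}\sum_{i\le k,\,j\le l}\mathrm{Cov}(\phi_i(X),\phi_j(X))^2=2\kappa k(1+o(1)).$$

This gives the Brownian covariance at each of the two scales. It also shows that the covariance between the scales tends to zero.

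Next, $\|K_k\|_{op}$ is the supremum of $\int fu^2$ over unit vectors $u$ in the span of $\phi_1,\dots,\phi_k$. Such a $u$ is bounded by $\sqrt{2k}$. So for every $A>0$,

$$\|K_k\|_{op}\le A+\sqrt{2k}\,\|f1\{f>A\}\|.$$

Thus $\|K_k\|_{op}=o(\sqrt k)$.

Let $g$ be a finite linear combination, with bounded coefficients, of kernels $K_{k_i}/\sqrt{k_i}$, where $k_i\to\infty$ and $k_i=o(n^2)$. By (A.1.2),

$$Eg^2=O(1),\qquad Eg^4=o(n^2),\qquad\sup_xEg(x,X)^2=o(n),$$

and $\|g\|_{op}\to0$. So the right side of (A.1.1) tends to zero. De Jong's theorem and the Cramér–Wold device now give convergence of the finite dimensional distributions. A combination with limiting variance zero tends to zero trivially.

Tightness on compact intervals follows from Lemma 3.1(i), and the stopping at $m$ eventually has no effect there. Finally, for integers $A\ge1$, $\sup_{t\ge A}|x_r(t)|/t\le\sqrt r\mu_{Ar}$. This has second moment at most $C/A$, and the same holds for $r'$. Hence the convergence holds in $\mathcal X^2$. ∎

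## Appendix 2

### The Proof of Lemma 4.1

Put $\xi_r=\sqrt n(\bar\phi_r-\gamma_r)$. Direct calculation gives

$$\xi_r^2=v_r+U_r,\qquad nS_r=\theta_r^2+2\theta_r\xi_r+U_r,\qquad v_r=\frac1n\sum_i(\phi_r(X_i)-\gamma_r)^2-\frac{U_r}n .$$

Consequently

$$\begin{aligned}n\mathrm{CV}(\alpha)+\|\theta\|^2&=J(\alpha)+\langle\alpha^2,\rho v-1\rangle+\langle\alpha^2,U\rangle-2\langle2\alpha-\alpha^2,\theta\xi\rangle,\\ n\|f_\alpha-f\|^2&=Q(\alpha)+\langle\alpha^2,v-1\rangle+\langle\alpha^2,U\rangle-2\langle\alpha-\alpha^2,\theta\xi\rangle .\end{aligned} \tag{A.2.1}$$

The variable $Z'$ will be the sum of finitely many nonnegative remainders found below. None depends on $\alpha$, and each has mean at most $C\eta Q^*+C_\eta$.

**The terms in $U$.** The $\mu_r$ decrease, and $\mu\le\eta+\mu^4/\eta^3$. Hence for $k\le m$,

$$|T_k|\le k\mu_k\le\sum_{r\le k}\mu_r\le\eta k+\Gamma/\eta^3 .$$

Part (i) follows from (2.1.3). In particular $|\langle\alpha^2,U\rangle|\le\eta Q(\alpha)+Z$.

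**The terms in $v$.** Let $s_i=1/\sin\pi X_i$ and $j=\lceil\eta n\rceil\ge3$. Let $s_{(j)}$ be the $j$th largest of the $s_i$. Then $n^{-1}\sum_i\min(k,s_i)\le\eta k+s_{(j)}$.

Also $\sum_{r\le k}(\phi_r(x)-\gamma_r)^2$ differs from $K_k(x,x)$ by at most $C\sqrt k$. By (2.1.2), for every $k$,

$$\Big|\sum_{r\le k}(v_r-1)\Big|\le\eta k+s_{(j)}+C\sqrt k+|T_k|/n . \tag{A.2.2}$$

The Cauchy–Schwarz inequality gives $P(s_1>t)\le Ct^{-1/2}$. Counting the triples of the $s_i$ that exceed $t$,

$$P(s_{(j)}>t)\le\binom n3P(s_1>t)^3\Big/\binom j3\le C_\eta t^{-3/2}.$$

So $Es_{(j)}\le C_\eta$, and $s_{(j)}+C_\eta$ is included in $Z'$.

Now $C\sqrt k\le\eta k+C_\eta$, $\rho-1\le\eta$, and $v_r\le4$. By (2.1.3), both terms in $v$ in (A.2.1) are therefore at most $C\eta Q(\alpha)+CZ$ in absolute value.

**The terms in $\theta\xi$.** Let $L_k=\sum_{r\le k}\theta_r\xi_r$. For $k<l$,

$$L_l-L_k=n^{-1/2}\sum_i\{u(X_i)-Eu(X)\},\qquad u=\sum_{k<r\le l}\theta_r\phi_r.$$

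Here $\|u\|_\infty^2\le2l\|u\|^2$, and $Eu(X)^2\le\|f\|\,\|u\|_\infty\|u\|\le C\sqrt l\,\|u\|^2$. Hence

$$E(L_l-L_k)^4\le C\big\{(Eu(X)^2)^2+n^{-1}\|u\|_\infty^2Eu(X)^2\big\}\le Cl^{3/2}\|u\|^4.$$

By Móricz's inequality,

$$E\max_{k\le i,i'\le l}(L_i-L_{i'})^4\le Cl^{3/2}\Big(\sum_{k<r\le l}\theta_r^2\Big)^2 . \tag{A.2.3}$$

Let $k_*$ be the number of indices with $\alpha_r^*>1/2$. Then $k_*\le m$ and $k_*+\sum_{r>k_*}\theta_r^2\le4Q^*$. For $w\in\mathcal D_m$, with $w_0=1$,

$$\langle w,\theta\xi\rangle-L_{k_*}=\sum_{k\ge0}(w_k-w_{k+1})(L_k-L_{k_*}). \tag{A.2.4}$$

There is no boundary term when $m=\infty$, since for a fixed sample $w_k=o(k^{-1/2})$ and $L_k=O(\sqrt k)$.

Consider first the indices $k>k_*$. Let $Y=\sup_{k>k_*}k^{-2/5}|L_k-L_{k_*}|$. Applying (A.2.3) over dyadic ranges gives

$$EY^4\le C(Q^*)^2\sum_{i\ge0}2^{(3/2-8/5)i}\le C(Q^*)^2.$$

Since $\sum r^{-6/5}<\infty$ and $w_r\le1$,

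$$\sum_k(w_k-w_{k+1})k^{2/5}\le\sum_rw_rr^{-3/5}\le C_\eta+\eta\|w\| .$$

So these indices contribute at most $\eta\|w\|^2+\eta Y^2+C_\eta$ to the absolute value of (A.2.4). Include $\eta Y^2+C_\eta$ in $Z'$.

Consider next the indices $k<k_*$, assuming $k_*\ge1$. Put

$$b_k=\sum_{k<r\le k_*}\theta_r^2,\qquad Y'=\max_{k\le k_*}\big(|L_k-L_{k_*}|-\eta b_k\big).$$

These indices contribute at most $\eta\sum_{r\le k_*}(1-w_r)\theta_r^2+Y'$.

To bound $Y'$, let $A=k_*^{3/4}$. Let $M_i$ be the maximum of $|L_k-L_{k_*}|$ over those $k\le k_*$ with $b_k\le2^iA$. By (A.2.3), $EM_i^4\le C4^iA^4$. Moreover

$$Y'\le M_0+\sum_{i\ge1}(M_i-\eta2^{i-1}A)_+\le M_0+\sum_{i\ge1}\frac{M_i^4}{(\eta2^{i-1}A)^3}.$$

Thus $EY'\le C_\eta k_*^{3/4}\le\eta Q^*+C_\eta$, and $Y'$ is included in $Z'$. Altogether, for every $w\in\mathcal D_m$,

$$|\langle w,\theta\xi\rangle-L_{k_*}|\le\eta\|w\|^2+\eta\sum_{r\le k_*}(1-w_r)\theta_r^2+Z' . \tag{A.2.5}$$

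**The proof of part (ii).** Take $w=2\alpha-\alpha^2$ in (A.2.5). Then $1-w=(1-\alpha)^2$ and $\|w\|^2\le4\|\alpha\|^2$. The first line of (A.2.1) now gives (ii), with $\zeta=\|\theta\|^2+2L_{k_*}$.

**The proof of part (iii).** Take $w=\hat\alpha$ and $w=\hat\alpha^2$ in (A.2.5) and subtract, so that $L_{k_*}$ cancels. In both cases $1-w\le2(1-\hat\alpha)$. By (2.2.4) and $\theta_r^2\le2n\bar\phi_r^2+2\xi_r^2$,

$$\sum_{r\le k_*}(1-\hat\alpha_r)\theta_r^2\le16k_*+2\sum_{r\le k_*}\xi_r^2 .$$

The right side has mean at most $20k_*\le80Q^*$, so $\eta$ times it may be included in $Z'$. The second line of (A.2.1) now gives (iii). ∎
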